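# On the resolution limit for close endmembers in the high-dimensional regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We count the endmembers of a Dirichlet mixture observed in unknown Toeplitz Gaussian noise, with $p$ bands, $n$ pixels and $p/n\to c$. After whitening, eigenvalue methods need every spike to exceed $\sqrt c$. For scenes containing one cluster of close endmembers, we lower this threshold to $\sqrt c/\mathsf g$, where $\mathsf g\ge1$ is an explicit function of the Dirichlet parameters that can be arbitrarily large. A polynomial-time estimator, given only an upper bound on the number of endmembers, is consistent when all the cluster spikes exceed $\sqrt c/\mathsf g$ and the rest of the scene is sufficiently separated. When they are all below $\sqrt c/\mathsf g$, no estimator is consistent for every orientation of the cluster and for the scene in which it is merged, whatever the separation. This converse is proved for pairs with equal Dirichlet parameters, and for clusters of any size with parameters at least $\max\{1,2\sqrt c/(1+\sqrt c)\}$. The latter case includes uniform abundances with $p\le n$.**

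***Index Terms*—hyperspectral imaging, number of endmembers, Dirichlet distribution, spiked models, minimax lower bound**

## I. Introduction

Unmixing a hyperspectral image starts with counting its materials, and materials with similar spectra are the hardest to count. Jeannin et al. [1] study this task for $n$ independent copies of the pixel

$$\mathbf y=\mathbf A\mathbf s+\mathbf v,\tag{1}$$

where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_k]\in\mathbb R^{p\times k}$ holds the endmembers, $\mathbf s\sim\mathrm{Dir}(\boldsymbol\alpha)$, and $\mathbf v\sim\mathcal N(\mathbf 0,\mathbf\Sigma)$ is independent of $\mathbf s$. Their estimator counts the outlying eigenvalues of the sample covariance matrix (SCM). In white noise, their guarantee requires

$$\lim_{n\to\infty}\lambda_k\big(\mathbf\Sigma^{-1/2}\mathbf A\,\mathbb E[\mathbf s\mathbf s^\top]\mathbf A^\top\mathbf\Sigma^{-1/2}\big)>\sqrt c,\tag{2}$$

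which is the usual phase transition [2]. Methods that first whiten with an estimated Toeplitz matrix [3], [4] meet the same transition. For Gaussian sources, subcritical spikes cannot be detected consistently [5].

Abundances, however, are not Gaussian. The difference between two similar minerals only shows in pixels where those minerals are abundant, and the strong directions of the image reveal which pixels these are. This paper determines how much that information is worth.

The closest earlier work concerns samples with *known* unequal variances. Hong et al. [6] found the best weights for principal component analysis and the resulting transition, and Behne and Reeves [7] computed rank-one estimation limits. The form of our weights and threshold comes from that setting. Here the variances are hidden, and the lower bound must hold against every estimator, for non-Gaussian signals of any fixed rank.

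For such signals, variational formulas for the mutual information are known [8], [9], but they must be solved globally to give a threshold. For Dirichlet weights, Ghorbani et al. [10] did so numerically with two or three uniformly mixed components. The testing bounds of [11], [12] concern one spike and reach the spectral threshold only for particular priors.

In section II, we define clusters and their threshold $\lambda_*=\sqrt c/\mathsf g$. In section III, we build an estimator that approaches $\lambda_*$ as the rest of the scene becomes well separated. In section IV, we prove a dimension-free inequality for Dirichlet vectors in Gaussian noise. In section V, we derive the matching lower bound, under the conditions on $\boldsymbol\alpha$ given in the abstract. Section VI evaluates the results for a pair of endmembers.

## II. Clustered endmembers in the high-dimensional regime

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm.

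***Assumption** 1: As in [1], $\mathbf\Sigma=(\rho_{i-j})$, where $\sum_\ell\ell^2|\rho_\ell|<\infty$ and the spectral density is positive.*

***Assumption** 2: $p/n\to c>0$, while $k$, $\boldsymbol\alpha$ and $(\rho_\ell)$ are fixed. The matrix $\mathbf A^\top\mathbf\Sigma^{-1}\mathbf A$ has a positive definite limit.*

The *cluster* consists of $\mathbf a_1,\dots,\mathbf a_{r+1}$, with $1\le r<k$. Put

$$N=\sum_{i\le r+1}\alpha_i,\qquad M=\sum_{i\le k}\alpha_i,\qquad S=\sum_{i\le r+1}s_i,\qquad w=\frac{S^2}{\mathbb ES^2}.$$

The proportions $\mathbf t=(s_1,\dots,s_{r+1})/S$ follow $\mathrm{Dir}(\alpha_1,\dots,\alpha_{r+1})$. They are independent of $\mathbf s^\circ=(S,s_{r+2},\dots,s_k)$, which follows $\mathrm{Dir}(N,\alpha_{r+2},\dots,\alpha_k)$. Replacing the cluster by its centre $\bar{\mathbf a}=N^{-1}\sum_{i\le r+1}\alpha_i\mathbf a_i$ therefore gives another instance of (1), with $k-r$ endmembers. We call it the *merged scene*.

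With $\mathbf D=\mathrm{dg}(\alpha_1,\dots,\alpha_{r+1})$, define

$$\mathbf x=\sqrt{N(N+1)}\,\mathbf D^{-1/2}(\mathbf t-\mathbb E\mathbf t).$$

This vector has identity covariance on the hyperplane $H$ orthogonal to $(\sqrt{\alpha_i})_{i\le r+1}$, which we identify with $\mathbb R^r$. Model (1) becomes

$$\mathbf\Sigma^{-1/2}\mathbf y=\mathbf F\mathbf s^\circ+\sqrt w\,\mathbf B\mathbf x+\mathbf z,\qquad\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I),\tag{3}$$

where $\mathbf F=\mathbf\Sigma^{-1/2}[\bar{\mathbf a},\mathbf a_{r+2},\dots,\mathbf a_k]$. Clusters with centre $\bar{\mathbf a}$ correspond one-to-one to matrices $\mathbf B\in\mathbb R^{p\times r}$.

The *separation* is $\Delta=\lim\lambda_{\min}(\mathbf F^\top\mathbf F)$. The *cluster spikes* $\lambda_1\ge\dots\ge\lambda_r$ are the limiting eigenvalues of $\mathbf B^\top\mathbf\Pi\mathbf B$, where $\mathbf\Pi$ projects onto the orthogonal complement of the range of $\mathbf F$. We also put $\bar\lambda=\lim\|\mathbf B\|^2$.

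By the min-max principle, the left side of (2) is at most $\lambda_r$. Thus (2) requires $\lambda_r>\sqrt c$. Our threshold is

$$\boxed{\ \lambda_*=\frac{\sqrt c}{\mathsf g},\qquad\mathsf g^2=\mathbb Ew^2=\frac{(N+2)(N+3)\,M(M+1)}{N(N+1)\,(M+2)(M+3)}.\ }\tag{4}$$

Since $\mathbb Ew=1$, we have $\mathsf g>1$ as soon as one endmember lies outside the cluster.

## III. Spectrum of a pixel-weighted SCM

Let $\mathsf k_{\max}\ge k$ be a fixed known bound and $L=\lceil\log n\rceil$. The randomized estimator $\hat k_n$ is computed as follows.

1. With the first $n_0=\lceil\sqrt n\rceil$ pixels, set $\hat\rho_\ell=(n_0p)^{-1}\sum_{j\le n_0}\sum_{i\le p-|\ell|}y_{i,j}y_{i+|\ell|,j}$ for $|\ell|\le n^{1/4}$, and $\hat\rho_\ell=0$ otherwise. Let $\hat{\mathbf\Sigma}=(\hat\rho_{i-j})$, and return $0$ if it is not positive definite.
2. Discard these pixels and write $n$ for the number remaining. Multiply each remaining pixel by $\mathbf O\hat{\mathbf\Sigma}^{-1/2}$, with $\mathbf O$ a Haar orthogonal matrix.
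3. For each $\varepsilon\in\{1/2,1/3,\dots,1/L\}$, split the data into the first $\lfloor\varepsilon p\rfloor$ rows $\mathbf Y_1$ and the other $p'$ rows $\mathbf Y_2$. Let $\mathbf u_1,\dots,\mathbf u_{\mathsf k_{\max}}$ be the leading right singular vectors of $\mathbf Y_1$.
4. For each $\boldsymbol\beta\in(L^{-1}\mathbb Z\cap[-2,2])^{\mathsf k_{\max}}$, clip the entries of $\sqrt n\sum_i\beta_i\mathbf u_i$ to $[1/L,1]$ and call them $\hat S_j$. Take $\kappa_j\propto\hat S_j^2$ with $\sum_j\kappa_j^2=p'$. Count the eigenvalues of
$$\frac1n\mathbf Y_2\,\mathrm{dg}\Big(\frac{\kappa_j}{1+\kappa_j}\Big)\mathbf Y_2^\top\quad\text{that exceed}\quad\frac{p'+\sum_j\kappa_j}{n}+n^{-1/4}.$$
5. Return the largest count.

The estimator does not know $\mathbf\Sigma$, $\boldsymbol\alpha$, or which endmembers are clustered. It computes $\mathcal O(L^{\mathsf k_{\max}+1})$ spectra, each described by the next lemma.

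***Lemma** 1: Let $\mathbf Y=\mathbf H+\mathbf Z\in\mathbb R^{p\times n}$, with $\mathbf H$ deterministic of rank at most $k$ and $\mathbf Z$ standard Gaussian. Let $\kappa_j>0$ be deterministic with $\sum_j\kappa_j^2=p$. Put $\omega_j=\kappa_j/(1+\kappa_j)$, $\mathbf R=n^{-1}\mathbf Y\mathrm{dg}(\boldsymbol\omega)\mathbf Y^\top$ and $x_n=(p+\sum_j\kappa_j)/n$.*

*(i) For every $\delta>0$, $\mathbb P(\lambda_{k+1}(\mathbf R)>x_n+\delta)\le8p/(n\delta)^2$.*

*(ii) Suppose that $p/n\to c$, that the $\kappa_j$ and the column norms of $\mathbf H$ are bounded, and that $\liminf\lambda_k(n^{-1}\mathbf H\,\mathrm{dg}(\boldsymbol\kappa)\mathbf H^\top)>c$. Then $\mathbb P(\lambda_k(\mathbf R)>x_n+\delta)\to1$ for some $\delta>0$ depending only on $c$, the bounds and the margin.*

*Proof:* Rotate so that $\mathbf H$ is supported on the first $k$ rows. Write the columns of $\mathbf Y$ as $(\mathbf b_j,\mathbf z_j)$ with $\mathbf b_j\sim\mathcal N(\mathbf h_j,\mathbf I_k)$, and split $\mathbf R$ and $\mathbf Z$ accordingly.

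(i) By interlacing, $\lambda_{k+1}(\mathbf R)\le\|\mathbf R_{22}\|$, and

$$n\|\mathbf R_{22}\|=\max_{|\mathbf u|=1,\ \mathbf v}\Big(2\mathbf u^\top\mathbf Z_2\mathbf v-|\mathbf v|^2-\sum_jv_j^2/\kappa_j\Big).$$

We use the comparison of Slepian and Gordon [13]. For independent standard Gaussian $\gamma,\mathbf g,\mathbf g'$, the processes $\mathbf u^\top\mathbf Z_2\mathbf v+\gamma|\mathbf v|$ and $|\mathbf v|\,\mathbf g^\top\mathbf u+\mathbf g'^\top\mathbf v$ have equal variances, and the first has larger covariances. Restricting to $\gamma\ge0$ and completing squares gives

$$\mathbb P(n\|\mathbf R_{22}\|>y)\le2\,\mathbb P\Big(|\mathbf g|^2+\sum_j\kappa_jg_j'^2>y\Big).$$

The last variable has mean at most $nx_n$ and variance at most $4p$. Chebyshev's inequality proves (i).

(ii) By the above, we may assume $\|\mathbf R_{22}\|\le x_n+\delta/2$. For $x\ge x_0:=x_n+\delta$, let $\mathbf G=(x\mathbf I-\mathbf R_{22})^{-1}$ and $m(x)=n^{-1}\mathrm{tr}\,\mathbf G$. Let $\mathbf G_j$ be the same resolvent without pixel $j$, and $q_j=n^{-1}\mathbf z_j^\top\mathbf G_j\mathbf z_j$.

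Concentration of Gaussian quadratic forms and a grid in $x$ give $\max_j\sup_{x\ge x_0}|q_j-m|=o_{\mathbb P}(1)$. The Sherman–Morrison formula gives $n^{-1}\mathbf z_j^\top\mathbf G\mathbf z_j=q_j/(1-\omega_jq_j)$. The $\omega_j$ stay away from $1$. Hence, uniformly where $m(x)\le1$, the identity $\mathrm{tr}[(x\mathbf I-\mathbf R_{22})\mathbf G]=p-k$ reads

$$m\,(x-\phi(m))=o_{\mathbb P}(1),\qquad\phi(m)=\frac p{nm}+\frac1n\sum_j\frac{\omega_j}{1-\omega_jm}.$$

Since $\phi(1)=x_n$, with probability tending to one $m(x)$ never equals $1$ on $[x_0,\infty)$. It is continuous and vanishes at infinity, so $m:=m(x_0)<1$. Also $m\ge(p-k)/(nx_0)$, so $\phi(m)=x_0+o_{\mathbb P}(1)$. Now $\phi'(1)=0$ and $\phi''\ge2p/n$ on $(0,1]$, whence $c(1-m)^2\le\delta+o_{\mathbb P}(1)$.

The Schur complement of the lower block of $\mathbf R-x_0\mathbf I$ is

$$\frac1n\sum_j\omega_j\mathbf b_j\mathbf b_j^\top+\frac1{n^2}\sum_{i,j}\omega_i\omega_j(\mathbf z_i^\top\mathbf G\mathbf z_j)\mathbf b_i\mathbf b_j^\top-x_0\mathbf I.$$

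Multiplying the $\mathbf z_j$ by independent signs preserves their law and leaves $\mathbf G$ unchanged. The variance of the terms $i\ne j$ over these signs is $\mathcal O(n^{-2}|\mathbf G\mathbf R_{22}|^2\max_j|\mathbf b_j|^4)=o_{\mathbb P}(1)$. By the law of large numbers, uniformly in $m\in[0,1]$, the Schur complement therefore equals

$$\frac1n\sum_j\frac{\omega_j}{1-\omega_jm}\mathbf h_j\mathbf h_j^\top-\frac cm\mathbf I+o_{\mathbb P}(1).$$

This is within $\mathcal O(\sqrt\delta)+o_{\mathbb P}(1)$ of $n^{-1}\sum_j\kappa_j\mathbf h_j\mathbf h_j^\top-c\mathbf I$, so it is positive definite for small $\delta$. Then $\mathbf R-x_0\mathbf I$ has $k$ positive eigenvalues. ∎

***Theorem** 1: Under Assumptions 1 and 2, $\mathbb P(\hat k_n\le k)\to1$. Moreover, $\mathbb P(\hat k_n=k)\to1$ if (2) holds, or if*

$$\lambda_r>\lambda_*\quad\text{and}\quad\Delta\ge\Delta_0,$$

*where $\Delta_0<\infty$ depends only on $\boldsymbol\alpha$, $r$, $c$, $\lambda_r$ and $\bar\lambda$.*

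*Proof: Whitening.* Uniformly in $|\ell|\le n^{1/4}$, $\hat\rho_\ell$ has bias $\mathcal O(1/p)$ and variance $\mathcal O(1/(n_0p))$. The omitted coefficients have absolute sum $\mathcal O(n^{-1/2})$. Thus $\|\hat{\mathbf\Sigma}-\mathbf\Sigma\|=\mathcal O_{\mathbb P}(n^{-1/2})$.

Given $\hat{\mathbf\Sigma}$ and $\mathbf O$, the transformed noise is Gaussian with covariance $\mathbf I+\mathcal O_{\mathbb P}(n^{-1/2})$. Regress its second block on its first block $\mathbf N_1$. This gives

$$\mathbf Y_2=\mathbf H+\mathbf Z+\mathbf E,$$

where $\mathbf H$ is the signal, $\mathbf Z$ is standard Gaussian and independent of the abundances and of $(\mathbf H,\mathbf Y_1)$, and $\|\mathbf E\|=\mathcal O_{\mathbb P}(1)$ uniformly over the splits. The term $\mathbf E$ moves the eigenvalues in step 4 by $\mathcal O_{\mathbb P}(n^{-1/2})$.

*No overestimation.* Apply Lemma 1(i) conditionally, with $\delta=n^{-1/4}/2$. Each failure probability is $\mathcal O(n^{-1/2})$, so a union bound gives $\mathbb P(\hat k_n\le k)\to1$.

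*No underestimation.* Let $\mathbf\Gamma$ be the limiting Gram matrix of $[\mathbf F,\mathbf B]$. For fixed $\varepsilon$, the two blocks of the transformed matrix have Gram matrices tending in probability to $\varepsilon\mathbf\Gamma$ and $(1-\varepsilon)\mathbf\Gamma$. Also $p'/n\to c'=(1-\varepsilon)c$. Under (2), Lemma 1(ii) applies to the constant weights given by $\boldsymbol\beta=\mathbf 0$, once $\varepsilon$ is small.

In the second case, let $\mathbf F_1$ be the first block of the transformed $\mathbf F$, and let $\mathbf f=\mathbf F_1(\mathbf F_1^\top\mathbf F_1)^{-1}\mathbf e_1$. Then $|\mathbf f|^2\le(1+o_{\mathbb P}(1))/(\varepsilon\Delta)$. By (3), $\mathbf Y_1^\top\mathbf f$ is within $\mathcal O(|\mathbf f|\sqrt n)$ of the vector $(S_j)_j$ with probability tending to one. Projecting it on the span of the $\mathbf u_i$ moves it by at most $|\mathbf f|\,\|\mathbf N_1\|$, because the signal has rank at most $\mathsf k_{\max}$. For large $\varepsilon\Delta$, some grid point thus satisfies

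$$\frac1n\sum_j(\hat S_j-S_j)^2\le\frac C{\varepsilon\Delta}+o_{\mathbb P}(1),$$

with $C$ depending only on $\boldsymbol\alpha,r,c,\bar\lambda$. Its weights are bounded, and close in mean square to $\sqrt{c'}\,w_j/\mathsf g$.

The vectors $\boldsymbol\xi_j=(\mathbf s_j^\circ,\sqrt{w_j}\,\mathbf x_j)$ are bounded. For large $\Delta$, with probability tending to one,

$$\frac1n\sum_j\kappa_j\boldsymbol\xi_j\boldsymbol\xi_j^\top\succeq(1-\varepsilon)\sqrt{c'}\,\mathrm{dg}\big(\mu\mathbf I_{k-r},\ \mathsf g\mathbf I_r\big),$$

where $\mu=\lambda_{\min}(\mathbb E[w\,\mathbf s^\circ\mathbf s^{\circ\top}])/\mathsf g>0$. Splitting $\mathbf B$ with $\mathbf\Pi$ and using $|\mathbf u+\mathbf v|^2\ge\varepsilon(|\mathbf u|^2/2-|\mathbf v|^2)$ gives

$$\mathbf\Gamma\succeq\mathrm{dg}\big(\tfrac12\varepsilon\Delta\,\mathbf I_{k-r},\ (\lambda_r-\varepsilon\bar\lambda)\mathbf I_r\big).$$

Consequently,

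$$\lambda_k\big(n^{-1}\mathbf H\,\mathrm{dg}(\boldsymbol\kappa)\mathbf H^\top\big)\ge(1-\varepsilon)^2\sqrt{c'}\min\big\{\tfrac12\mu\varepsilon\Delta,\ \mathsf g(\lambda_r-\varepsilon\bar\lambda)\big\}-o_{\mathbb P}(1).$$

Since $\mathsf g\lambda_r>\sqrt c$, this exceeds $c'$ if we take $\varepsilon$ small and then $\Delta$ large. Lemma 1(ii) concludes the proof. ∎

***Remark** 1:* Take white noise, $\lambda_*<\lambda_r<\sqrt c$ and $\Delta\ge\Delta_0$. The $k$-th eigenvalue of the SCM then converges to the edge of the noise bulk [1, Th. 1], while $\hat k_n$ is consistent.

## IV. Dirichlet vectors in Gaussian noise

For the converse, we must show that the shape of the simplex offers no further gain. Define

$$\mathbf\Phi(u)=\mathbb E[\hat{\mathbf x}\hat{\mathbf x}^\top],\qquad\hat{\mathbf x}=\mathbb E[\mathbf x\mid\sqrt u\,\mathbf x+\mathbf z],\qquad\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_r).$$

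***Proposition** 1: If $\alpha_1,\dots,\alpha_{r+1}\ge a\ge1$, then for every $u>0$,*

$$\mathbf\Phi(u)\preceq(u+bu^2)\mathbf I,\qquad b=\Big(\frac2a-1\Big)^+\frac{N-1}{N+5}.$$

The proof combines repeated integration by parts, as for higher-order Stein kernels [14], with a Hermite expansion in the noise, as in [15], [16]. In this section, coordinate indices run over the cluster, and

$$e=\frac1a,\qquad\eta=e\,\frac{N+2}{N+5},\qquad\nu=\frac N{N+1}.$$

We use the classical Stein kernel

$$\boldsymbol\tau=(N+1)\mathbf D^{-1/2}\big(\mathrm{dg}(\mathbf t)-\mathbf t\mathbf t^\top\big)\mathbf D^{-1/2},$$

which acts on $H$. It satisfies $\mathbb E[\mathbf x\,h(\mathbf x)]=\mathbb E[\boldsymbol\tau\nabla h]$ for smooth $h$, as one checks on monomials in $\mathbf t$. In particular, $\mathbb E\boldsymbol\tau=\mathbf I$ on $H$.

For a unit vector $\boldsymbol\theta\in H$, put $\mathbf v=\mathbf D^{-1/2}\boldsymbol\theta$ and $\xi=\mathbf v^\top\mathbf t$. Let $\mathbf C$ be the compression of $\mathrm{dg}(\mathbf v)$ to $H$.

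***Lemma** 2: Under the hypothesis of Proposition 1, $\mathbb E|(\boldsymbol\tau-\mathbf I)\boldsymbol\theta|^2\le\eta$ and $\nu|\mathbf C|^2\le\eta$. For $\sigma\in[0,1]$, the matrix $\mathbf W=\mathbf C-\xi\boldsymbol\tau+\sigma\mathbf C(\boldsymbol\tau-\mathbf I)$ satisfies $\nu\,\mathbb E|\mathbf W|^2\le\eta(1+\sigma^2\eta)$.*

*Proof:* We have $\sum\alpha_iv_i=0$, $\sum\alpha_iv_i^2=1$, $\beta:=|\mathbf v|^2\le e$ and $r+1\le eN$. Expanding the projections gives $|\mathbf C|^2=\beta-2/N$. Hence $\beta\ge2/N$ and $\nu|\mathbf C|^2\le e(N-2)/(N+1)\le\eta$.

*Kernel.* We have $(\boldsymbol\tau\boldsymbol\theta)_i=(N+1)\alpha_i^{-1/2}t_i(v_i-\xi)$, and $(v_i-\xi)/(1-t_i)$ is independent of $t_i$. Therefore $\mathbb E[t_i^2(v_i-\xi)^2]=\frac{\alpha_i+1}{N+3}\mathbb E[t_i(v_i-\xi)^2]$. Since $(N+1)\sum_i\mathbb E[t_i(v_i-\xi)^2]=\mathbb E\,\boldsymbol\theta^\top\boldsymbol\tau\boldsymbol\theta=1$,

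$$\mathbb E|\boldsymbol\tau\boldsymbol\theta|^2\le\vartheta:=(1+e)\frac{N+1}{N+3}\le1+\eta.$$

This proves the first claim, and gives $\mathbb E|\boldsymbol\tau|^2\le r\vartheta$.

*Moments.* With $K=\frac{N+1}{N(N+2)(N+3)}$ and $i\ne j$,

$$\mathbb E\tau_{ij}^2=K(\alpha_i+1)(\alpha_j+1),\qquad\mathbb E\tau_{ii}^2=K(1+\alpha_i^{-1})(N-\alpha_i)(N-\alpha_i+1).$$

Weighting the law of $\mathbf t$ by a monomial $\mathbf t^{\boldsymbol\mu}$ of degree four adds $\boldsymbol\mu$ to its parameter. Under the weighted law,

$$\mathbb E_{\boldsymbol\mu}\xi=\frac{\boldsymbol\mu^\top\mathbf v}{N+4},\qquad\mathbb E_{\boldsymbol\mu}\xi^2=\frac{1+Q_{\boldsymbol\mu}}{(N+4)(N+5)},\qquad Q_{\boldsymbol\mu}=(\boldsymbol\mu^\top\mathbf v)^2+\sum_i\mu_iv_i^2.\tag{5}$$

Also $\mathbb E[\xi\mid t_i]=v_i(Nt_i-\alpha_i)/(N-\alpha_i)$, so for $m=1,2$,

$$\mathbb E[\xi\tau_{ii}^m]=\frac{m\,v_i(N-2\alpha_i)}{(N-\alpha_i)(N+2m)}\,\mathbb E\tau_{ii}^m.\tag{6}$$

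*Cross terms.* Let $D_m=\mathbb E[\xi\,\mathrm{tr}(\mathbf C\boldsymbol\tau^m)]$. By (5) and (6), $D_1=|\mathbf C|^2/(N+2)$ and

$$\frac{N+4}{2K}D_2=\sum_iv_i^2(1+\alpha_i^{-1})(N-\alpha_i+1)(N-2\alpha_i)+\sum_{i<j}(\alpha_i+1)(\alpha_j+1)(v_i+v_j)^2.$$

The last sum equals $\sum_iv_i^2(\alpha_i+1)(N-2\alpha_i+r-1)+(\sum_iv_i)^2$. Cauchy–Schwarz gives $\sum_iv_i^2/\alpha_i\ge\beta^2$. The right side is therefore at least

$$(N+1)\sum_iv_i^2(1+\alpha_i^{-1})(N-2\alpha_i)\ge(N+1)(1+\beta)(N\beta-2).$$

Using $\beta\ge2/N$, we obtain

$$D_2\ge\frac{2(N+1)^2}{N(N+3)(N+4)}|\mathbf C|^2\ge D_1.\tag{7}$$

*Quadratic term.* We bound $\mathbb E[\xi^2|\boldsymbol\tau|^2]$ by (5). The term $\tau_{ij}^2$ has $Q_{\boldsymbol\mu}\le10(v_i^2+v_j^2)$.

The term $\tau_{ii}^2$ is a multiple of $\sum_{j,l\ne i}t_i^2t_jt_l$. In the resulting mixture of weighted laws, $j$ and $l$ each have marginal law $\alpha_j/(N-\alpha_i)$. So $v_j$ has mean $-\alpha_iv_i/(N-\alpha_i)$ and second moment at most $1/(N-\alpha_i)$. The average of $Q_{\boldsymbol\mu}$ is then at most $6v_i^2+6/(N-\alpha_i)$. Summing over all entries,

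$$(N+4)(N+5)\,\mathbb E[\xi^2|\boldsymbol\tau|^2]\le\vartheta\Big(eN-1+\frac{20(1+e)+12e(N+1)}{N+2}\Big).$$

It follows that $\nu\,\mathbb E|\mathbf C-\xi\boldsymbol\tau|^2\le\gamma(e)$, where

$$\gamma(e)=\frac{N(eN-2)}{(N+1)(N+2)}+\frac{N(1+e)\big[(eN-1)(N+2)+20(1+e)+12e(N+1)\big]}{(N+2)(N+3)(N+4)(N+5)}.$$

The function $\gamma$ is a convex quadratic with $\gamma(0)\le0$, and

$$\frac{N+2}{N+5}-\gamma(1)=\frac{4N^3+28N^2+144N+48}{(N+1)(N+2)(N+3)(N+4)(N+5)}>0.$$

Hence $\gamma(e)\le\eta$. Finally,

$$\mathbb E|\mathbf W|^2=\mathbb E|\mathbf C-\xi\boldsymbol\tau|^2-2\sigma(D_2-D_1)+\sigma^2\,\mathbb E|\mathbf C(\boldsymbol\tau-\mathbf I)|^2.$$

We conclude by (7) and $\mathbb E|\mathbf C(\boldsymbol\tau-\mathbf I)|^2\le\eta|\mathbf C|^2$. ∎

*Proof of Proposition 1: Integration by parts.* Expressing $\mathbf t$ through $\mathbf x$ gives $\boldsymbol\tau\boldsymbol\theta=\nu^{-1}\boldsymbol\theta+\nu^{-1/2}(\mathbf C-\xi\mathbf I)\mathbf x$. Pair this with a smooth field $\mathbf g:H\to H$ and apply the Stein identity to the last factor $\mathbf x$. Since $\nabla\xi=\boldsymbol\theta/\sqrt{N(N+1)}$, rearranging yields

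$$\mathbb E[\mathbf g^\top(\boldsymbol\tau-\mathbf I)\boldsymbol\theta]=\sqrt\nu\,\mathbb E\langle(\mathbf C-\xi\mathbf I)\boldsymbol\tau,\nabla\mathbf g\rangle=\sqrt\nu\,\mathbb E\langle\mathbf W+(1-\sigma)\mathbf C(\boldsymbol\tau-\mathbf I),\nabla\mathbf g\rangle.$$

For a smooth function $h$, put $J_j=\mathbb E|\nabla^jh|^2$ and $d_j=|\mathbb E[(\boldsymbol\tau-\mathbf I)\nabla^jh]|$, where the matrix acts on the last index. Apply the identity to each vector field obtained by fixing the other indices. Lemma 2 and Minkowski's inequality give

$$d_{j-1}\le\sqrt{\eta(1+\sigma^2\eta)J_j}+(1-\sigma)\sqrt\eta\,d_j,\qquad j\ge2.\tag{8}$$

*Iteration.* Set $R_5=J_5$ and $R_j=J_j+R_{j+1}/((j+1)u)$ for $j=4,3,2$. We claim that $\zeta_jd_{j-1}^2\le\eta R_j$, where $\bar u=(1+\eta)u$ and

$$\zeta_5=\frac1{1+\eta},\qquad1-\zeta_j=\frac{(j+1)\eta u}{(j+1)\bar u+\zeta_{j+1}}.$$

For $j=5$, take $\sigma=1$ in (8). For the induction step, put $y=(j+1)u/\zeta_{j+1}$. Cauchy–Schwarz in (8) gives $d_{j-1}^2\le\eta[1+\sigma^2\eta+(1-\sigma)^2\eta y]R_j$, and $\sigma=y/(1+y)$ proves the claim.

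As $\eta\le1$, we find successively

$$1-\zeta_4\le\frac{5\bar u}{10\bar u+1}\le4\bar u+\frac13,\qquad1-\zeta_3\le3\bar u,\qquad1-\zeta_2\le3\eta u.\tag{9}$$

*Conclusion.* Let $f=\boldsymbol\theta^\top\mathbf\Phi(u)\boldsymbol\theta$, which we may assume positive, and take $h(\mathbf x)=\mathbb E[\boldsymbol\theta^\top\hat{\mathbf x}\mid\mathbf x]/f$. This function is smooth and $\mathbb E[\boldsymbol\theta^\top\mathbf x\,h]=1$, so $J_0\ge1$. Bessel's inequality for the Hermite expansion in $\mathbf z$ gives

$$\frac1f=\mathbb E\Big(\frac{\boldsymbol\theta^\top\hat{\mathbf x}}f\Big)^2\ge\sum_{j=0}^5\frac{J_j}{j!\,u^j}=J_0+\frac{J_1}u+\frac{R_2}{2u^2}.$$

Let $\delta=1-\boldsymbol\theta^\top\mathbb E\nabla h=\boldsymbol\theta^\top\mathbb E[(\boldsymbol\tau-\mathbf I)\nabla h]$. Then $R_2\ge\zeta_2\delta^2/\eta$. Splitting $\nabla h$ into its mean and fluctuation, Lemma 2 gives $J_1\ge(1-\delta)^2+\delta^2/\eta$. By (9), $2(1+\eta)u+\zeta_2\ge1+u$. Therefore

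$$\frac1f\ge1+\frac{1-2\delta}u+\frac{(1+u)\delta^2}{2\eta u^2}\ge\frac1u+1-\frac{2\eta}{1+u}.$$

Since $2\eta-1\le b$ and $0\le b\le1$, the right side is at least $\frac1u-\frac b{1+bu}=\frac1{u+bu^2}$. ∎

## V. The lower bound

Fix any merged scene satisfying Assumptions 1 and 2, and a positive definite $r\times r$ matrix $\mathbf\Lambda$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Let $\mathbb P_0$ be the law of $n$ pixels from the merged scene.

Let $\mathbb P_1$ be their law under (3) with $\mathbf B=p^{-1/2}\mathbf U\mathbf\Lambda^{1/2}$, averaged over a standard Gaussian $\mathbf U\in\mathbb R^{p\times r}$. Then $\mathbf B^\top\mathbf B\to\mathbf\Lambda$ and $\mathbf F^\top\mathbf B\to\mathbf 0$ in probability, so the $\lambda_i$ are the cluster spikes.

***Theorem** 2: Assume one of the following:*

*(a) $\min_{i\le r+1}\alpha_i\ge\max\{1,\frac{2\sqrt c}{1+\sqrt c}\}$ and $\lambda_1<\lambda_*$;*

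*(b) $r=1$ and $\lambda_1<\frac{2\sqrt{\alpha_1\alpha_2}}{\alpha_1+\alpha_2}\lambda_*$.*

*Then every estimator $\tilde k_n$, even one given $\mathbf\Sigma$, $\mathbf F$ and all the $\mathbf s_j^\circ$, satisfies*

$$\liminf_{n\to\infty}\big[\mathbb P_0(\tilde k_n\ne k-r)+\mathbb P_1(\tilde k_n\ne k)\big]\ge\frac34\prod_{i,j=1}^r\Big(1-\frac{\lambda_i\lambda_j}{\lambda_*^2}\Big)^{1/2}.$$

*In particular, an estimator that is consistent on the merged scene is inconsistent on some deterministic sequence of $k$-endmember scenes with these cluster spikes and the same separation.*

We use a formula of Reeves [9, Cor. 1]. We state it for the Kullback–Leibler divergence from pure noise, which is half the signal energy minus the mutual information.

Let $\mathbf X_1,\dots,\mathbf X_m$ be i.i.d. vectors of fixed dimension with finite fourth moments, each with its own observed side information. For a fixed matrix $\mathbf J$, observe all the $m^{-1/2}\mathbf X_i^\top\mathbf J\mathbf X_j$ in independent standard Gaussian noise. The divergence given the side information, divided by $m$, converges to

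$$\max_{\mathbf 0\preceq\mathbf Q\preceq\mathbb E\mathbf X\mathbf X^\top}\ \inf_{\mathbf T\succeq\mathbf 0}\Big\{\psi_{\mathbf X}(\mathbf T)+\tfrac12\mathrm{tr}(\mathbf J^\top\mathbf Q\mathbf J\mathbf Q)-\tfrac12\mathrm{tr}(\mathbf T\mathbf Q)\Big\}.\tag{10}$$

Here $\psi_{\mathbf X}(\mathbf T)$ is the divergence of $\mathbf T^{1/2}\mathbf X+\mathbf z$ from $\mathbf z$, given the side information. By the I-MMSE relation, its gradient is $\frac12\mathbf\Phi_{\mathbf X}(\mathbf T)$, where $\mathbf\Phi_{\mathbf X}(\mathbf T)$ is the second moment matrix of the posterior mean. This matrix is nondecreasing in $\mathbf T$.

*Proof:* Reveal the $\mathbf s_j^\circ$, whiten, and subtract $\mathbf F\mathbf s_j^\circ$. A sufficient statistic is then $(w_j)_j$ together with $\mathbf Y$, where $\mathbf Y=\mathbf Z$ under $\mathbb P_0$ and

$$\mathbf Y=p^{-1/2}\mathbf U\mathbf V^\top+\mathbf Z$$

under $\mathbb P_1$. The rows of $\mathbf V$ are i.i.d. copies of $V=\sqrt w\,\mathbf\Lambda^{1/2}\mathbf x$, with side information $w$.

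*Step 1: one pixel.* Monotonicity gives $\|\mathbf\Phi_V(u\mathbf I)\|\le\lambda_1\mathbb E[w\,\|\mathbf\Phi(u\lambda_1w)\|]$. We claim that

$$\|\mathbf\Phi_V(u\mathbf I)\|\le\frac{cu}{1-u},\qquad0<u<1.\tag{11}$$

In case (a), apply Proposition 1 with $a=\min_{i\le r+1}\alpha_i$. It bounds the left side by $cu(1+b\sqrt c\,\chi u)$, where $\chi=\mathbb ES^6/(\mathbb ES^4)^{3/2}$. In rising factorials, $\mathbb ES^j=(N)_j/(M)_j$ and $(M)_6\ge(M)_4^{3/2}$. Thus

$$\chi\le\frac{(N)_6}{(N)_4^{3/2}}\le\frac{(N+4)(N+5)}{N(N+3)}\le\frac{N+5}{N-1}.$$

Hence $b\sqrt c\,\chi\le(2/a-1)^+\sqrt c\le1$, which proves (11).

In case (b), the beta variable $t_1$ is sub-Gaussian with variance proxy $1/(4(N+1))$ [17]. So $x$ has variance proxy $\sigma^2=N^2/(4\alpha_1\alpha_2)$. By the Donsker–Varadhan inequality, $\hat x^2$ is at most $2\sigma^2$ times the divergence of the posterior from the prior. The mean of that divergence is the mutual information, which is at most $u/2$. Thus $\Phi(u)\le\sigma^2u$, and (11) follows from $\sigma^2\lambda_1^2\mathsf g^2\le c$.

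For $\mathbf 0\preceq\mathbf T\prec\mathbf I$, integrate the gradient of $\psi_V$ along $u\mapsto\min(\mathbf T,u)$, the minimum being taken eigenvalue by eigenvalue. By monotonicity and (11),

$$\psi_V(\mathbf T)\le\frac12\sum_i\int_0^{\lambda_i(\mathbf T)}\frac{cu}{1-u}\,\mathrm du=-\frac c2\big[\mathrm{tr}\,\mathbf T+\log\det(\mathbf I-\mathbf T)\big].\tag{12}$$

*Step 2: the divergence is $o(n)$.* Choose $\delta>0$ so that $(1+3\delta)\mathbf\Lambda$ still satisfies the hypothesis. Then (12) holds for $V'=\sqrt{1+3\delta}\,V$.

Put $\pi=c/(1+c)$. In (10), let $\mathbf X=(U,\mathbf 0)$ with probability $\pi$, where $U\sim\mathcal N(\mathbf 0,\mathbf I_r)$, and $\mathbf X=(\mathbf 0,V')$ otherwise. The side information is the type and $w$. Let $\mathbf J$ have upper right block $\pi^{-1/2}\mathbf I_r$ and zeros elsewhere.

Given $\mathbf Q$, choose $\mathbf T=\mathrm{dg}(\mathbf T_1,\mathbf T_2)$ with $\mathbf T_2=\mathbf Q_{11}/\pi\preceq\mathbf I$. The terms in $\mathbf Q_{22}$ cancel. Since $\psi_U(\mathbf T_1)=\frac12[\mathrm{tr}\,\mathbf T_1-\log\det(\mathbf I+\mathbf T_1)]$, the infimum over $\mathbf T_1$ is

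$$(1-\pi)\Big\{\psi_{V'}(\mathbf T_2)+\frac c2\big[\mathrm{tr}\,\mathbf T_2+\log\det(\mathbf I-\mathbf T_2)\big]\Big\}.\tag{13}$$

This is nonpositive by (12), so (10) vanishes.

Take $m=\lceil(1+2\delta)p/\pi\rceil$. With probability tending to one, there are at least $\lceil(1+\delta)p\rceil$ vectors of the first type and $n$ of the second. The squared signal scale $(1+3\delta)/(\pi m)$ is eventually at least $1/p$. By data processing, our model has divergence $o(n)$ even when $\mathbf U$ and $\mathbf Z$ are extended to $\lceil(1+\delta)p\rceil$ rows.

*Step 3: posterior overlaps vanish.* Given $\mathbf V$, the rows of $\mathbf Y$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I+\mathbf V\mathbf V^\top/p)$. Let $\ell_i$ be the expected divergence from $\mathcal N(\mathbf 0,\mathbf I)$ of row $i+1$, given $(w_j)$ and the first $i$ rows. By exchangeability and convexity, $\ell_i$ is nondecreasing. The chain rule and Step 2 give $\delta p\,\ell_p=o(n)$, so $\ell_p\to0$.

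The conditional law of row $p+1$ is centred with covariance $\mathbf I+\mathbf K$, where $\mathbf K=p^{-1}\mathbb E[\mathbf V\mathbf V^\top\mid\mathbf Y,(w_j)]$. As the Gaussian law maximizes entropy,

$$\ell_p\ge\tfrac12\mathbb E\,\mathrm{tr}\big(\mathbf K-\log(\mathbf I+\mathbf K)\big)\ge\mathbb E\frac{|\mathbf K|^2}{4(1+|\mathbf K|)}.$$

For two independent posterior samples $\mathbf V,\tilde{\mathbf V}$, put $\mathbf R=\mathbf V^\top\tilde{\mathbf V}/p$. The posterior mean of $|\mathbf R|^2$ is $|\mathbf K|^2$, which tends to zero in probability. For fixed $\varepsilon\in(0,1)$, the posterior probability $q_n$ of $\{|\mathbf R|\le\varepsilon\}$ therefore tends to one in $\mathbb P_1$-probability.

*Step 4: a restricted second moment.* Let $\mathcal L=\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$. Bayes' formula and Gaussian integration give

$$\mathbb E_0[\mathcal L^2q_n]=\mathbb E\big[\det(\mathbf I-\mathbf R\mathbf R^\top)^{-p/2}\,\mathbf 1_{|\mathbf R|\le\varepsilon}\big].\tag{14}$$

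On the right, $\mathbf R=p^{-1}\sum_jw_j\mathbf\Lambda^{1/2}\mathbf x_j\tilde{\mathbf x}_j^\top\mathbf\Lambda^{1/2}$, with all variables independent and drawn from their priors. The summands are bounded, centred and i.i.d. Hence $\sqrt p\,\mathbf R$ converges in law to a Gaussian matrix whose covariance has eigenvalues $\lambda_i\lambda_j/\lambda_*^2<1$.

Fix $\varsigma\in(\lambda_1^2/\lambda_*^2,1)$. For small $\varepsilon$, Bernstein's inequality on a finite net of directions gives $\mathbb P(\sqrt p\,|\mathbf R|>y)\le C\mathrm e^{-y^2/(2\varsigma)}$ for $y\le\varepsilon\sqrt p$. On $\{|\mathbf R|\le\varepsilon\}$, the integrand in (14) is at most $\exp\big(p|\mathbf R|^2/(2(1-\varepsilon^2))\big)$. It is thus uniformly integrable once $1-\varepsilon^2>\varsigma$, and

$$\mathbb E_0[\mathcal L^2q_n]\to\Theta:=\prod_{i,j}\big(1-\lambda_i\lambda_j/\lambda_*^2\big)^{-1/2}.$$

Let $E=\{\tilde k_n=k\}$ and $y=\mathbb P_1(E)$. By Step 3 and Cauchy–Schwarz,

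$$y=\mathbb E_0[\mathcal L\sqrt{q_n}\,\mathbf 1_E]+o(1)\le\sqrt{\Theta\,\mathbb P_0(E)}+o(1).$$

The sum of the two errors is therefore at least $y^2/\Theta+1-y-o(1)\ge3/(4\Theta)-o(1)$.

For the last assertion, restrict $\mathbf U$ to sets of probability tending to one on which $\mathbf B^\top\mathbf B\to\mathbf\Lambda$ and $\mathbf F^\top\mathbf B\to\mathbf 0$ uniformly. For each $n$, choose a value whose error is at least the conditional average. ∎

***Remark** 2:* The constant $2\sqrt c/(1+\sqrt c)$ cannot be lowered in Step 2. Take $k=2$, $\lambda_1=\sqrt c$ and $\delta=0$. By the expansion [18, eq. (61)], the braces in (13) equal $\big((\mathbb Ex^3)^2-2-2/\sqrt c\big)(\sqrt c\,T_2)^3/12+\mathcal O(T_2^4)$. Moreover, $(\mathbb Ex^3)^2\to4/\alpha_1$ as $\alpha_2\to\infty$. If $\alpha_1<2\sqrt c/(1+\sqrt c)$ and $\alpha_2$ is large, the cubic term is positive. The divergence is then of order $n$ slightly below $\lambda_*$, by [8, Th. 1].

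## VI. The special case of a pair

Let $r=1$, and let $d=\lim|\mathbf\Pi\mathbf\Sigma^{-1/2}(\mathbf a_1-\mathbf a_2)|$. There is a single cluster spike,

$$\lambda_1=\frac{\alpha_1\alpha_2}{NM(M+1)}\,d^2.$$

If $\alpha_1=\alpha_2$, Theorems 1 and 2 match in the limit of large separation, for every $c$ and all values of the other parameters.

*Uniform abundances.* Condition (2) requires $d^2>2k(k+1)\sqrt c$. The exact limit is

$$d_*^2=\sqrt{\tfrac65\,c\,k(k+1)(k+2)(k+3)},$$

which is smaller by a factor $1.26$ for $k=4$, and by a factor tending to $\sqrt{10/3}$ as $k$ grows.

*Rare materials.* Let $\alpha_1=\alpha_2\to0$, with $k\ge3$ and the other parameters fixed. Then $\mathsf g\to\infty$, so (2) can miss the exact limit by an arbitrarily large factor.

*The abundances simulated in [1].* Take $\boldsymbol\alpha=(0.1,0.15,0.18,0.57)$ and suppose that the first two endmembers form the pair. Then $\mathsf g^2=3.9$. The two theorems place the large-separation limit between $0.49\sqrt c$ and $0.51\sqrt c$, about 3 dB below the eigenvalue threshold.

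The exact threshold is not determined here at moderate separation, where only the lower bound applies. Nor is it determined for several clusters, for cluster spikes on both sides of $\lambda_*$, or for parameters other than those of case (a) and equal pairs.
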